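# How Stable Is a Markov Chain Drawn from a Dirichlet Process Mixture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a Dirichlet process mixture of bivariate kernels on one coordinate gives a random transition density. We determine the almost sure long-run behaviour of the resulting chain when the parameter set is unbounded. For symmetric normal kernels, the chain is geometrically ergodic if the base measure has a finite second moment, and otherwise converges at no polynomial rate. The same condition decides whether the posterior of the stationary law converges at rate $\log n/\sqrt n$ or at no polynomial rate. For a Cauchy base measure, the mixing rate and the posterior rate are both $\exp\{-(\log n)^{3/4+o(1)}\}$. For uncorrelated normal kernels with independent means, the chain is geometrically ergodic however heavy the tails are. For unrestricted normal kernels with any normal–inverse-Wishart base measure, it is null recurrent.

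*Keywords:* Dirichlet process, geometric ergodicity, nonparametric Markov model, null recurrence, posterior convergence rate.

## 1. Introduction

A common prior for a transition density takes a Dirichlet process mixture $f_P(y,x)$ and forms the conditional density $f_P(y|x)$; see [2, 8, 14], and [19] for an earlier related model. Chae and Walker [5] proved posterior consistency for such priors. They considered symmetric normal, non-symmetric normal and copula-based kernels, with a bounded parameter set. They also observed that unrestricted normal kernels can give a chain with no stationary distribution, such as a random walk.

Base measures used in practice are usually unbounded. A draw $P$ then has arbitrarily remote atoms. Their weights are tiny, but conditioning renormalizes the weights, so a remote atom can control the chain on a remote part of the line. This raises the question studied here: *how stable is the chain that the prior actually draws?* We obtain the following almost sure answers.

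| Kernel | Base measure | Chain |
|---|---|---|
| Symmetric normal | Finite second moment | Geometrically ergodic |
| Symmetric normal | Infinite second moment | Ergodic at no polynomial rate |
| Non-symmetric normal | Independent means, any tails | Geometrically ergodic |
| Unrestricted normal | Normal–inverse-Wishart | Null recurrent |

The first two rows are cases of a necessary and sufficient condition that also covers copula-based kernels. The posterior is absolutely continuous with respect to the prior, so each row also holds a posteriori. In the last case, no data set can give positive probability to the existence of a stationary distribution. We further show that the dichotomy in the first two rows governs the rate of learning.

The closest stability results concern a fixed mixture. Ergodicity of finite mixtures of autoregressions with state-dependent weights is studied in [4, 15]. Theorem 2.1 of [5] gives positive Harris recurrence of non-symmetric normal mixtures on a compact parameter set. Related work treats Gibbs samplers with regular tails [20], functional inequalities for overlapping mixtures [6], and the tails of a Dirichlet process [10]. Nearly parametric posterior rates are classical for i.i.d. normal mixtures [11], while the rates for Markov chains in [12] assume mixing. We know of no earlier classification of the chains drawn from these priors.

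Several of our tools are borrowed. The use of traps comes from random walks in random environments [23], and the balance behind Theorem 3.2 from variable-range hopping [1]. We also use the link between square-integrable copulas and mixing [3], weak Poincaré inequalities [21], loop erasure [16], and Doob's martingale argument [9].

Section 2 describes the models. Sections 3 and 4 state the results on ergodicity and on posterior rates, and Section 5 contains the proofs.

We write $d_V$ for the $L_1$ distance and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, are deterministic and may change between lines. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on $P$ and on the starting point.

## 2. Model and prior

Let $k_\theta(y,x)$, $\theta\in\Theta$, be positive bivariate densities, with $k_\theta(x)=\int k_\theta(y,x)dy$. Put
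$$f_P(y,x)=\int k_\theta(y,x)dP,\qquad f_P(x)=\int k_\theta(x)dP,\qquad f_P(y|x)=\frac{f_P(y,x)}{f_P(x)}.$$
Given $P$, let $T$ be the transition operator and $\mathbb P_x$ the law of the chain started at $x$. If there is a stationary distribution $\pi$, let $\Delta_n(x)=d_V(T^n(x,\cdot),\pi)$.

The prior $\Pi$ is $\mathrm{DP}(\alpha,G_0)$. We write $\Pr$ for probabilities that include the draw of $P$. By [22], $P=\sum_jw_j\delta_{\theta_j}$, where the atoms are i.i.d. from $G_0$ and independent of the stick-breaking weights. The strong law gives, almost surely,
$$\log w_j=-j/\alpha+o(j),\qquad g(\theta_j)=o(j)\quad\text{for any given }g\in L_1(G_0).\tag{2.1}$$
From $x$, the chain chooses a *label* $j$ with probability $q_j(x)=w_jk_{\theta_j}(x)/f_P(x)$, and then moves according to $k_{\theta_j}(\cdot|x)$.

We also use $P=\Gamma/\Gamma(\Theta)$, where $\Gamma$ is a gamma process. Its restrictions to disjoint sets are independent. The mass $\Gamma(B)$ is gamma with shape $\alpha G_0(B)$ and is independent of the Dirichlet process $\Gamma|_B/\Gamma(B)$. A gamma variable $Z$ with shape $a\le1$ has density $\asymp az^{a-1}$ on $(0,1]$. Hence, for $t\ge0$,
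$$\Pr(Z\le e^{-t})\asymp e^{-at},\qquad \Pr(e^{-t}\le Z\le1)\asymp1-e^{-at},\qquad \Pr(Z>1)\le a.\tag{2.2}$$

### 2.1. Symmetric normal and copula-based kernels

Let $\Theta=\mathbb R\times\Xi$, with $\Xi$ a compact Euclidean set, and let $\mu$ be the first coordinate of $\theta$.

(**E**) Both marginals of $k_\theta(\cdot,\cdot)$ equal $k_\theta(\cdot)$. There are $c_0>0$ and a nondecreasing $\Psi:[0,\infty)\to[1,\infty)$ with $\Psi(2r)\le C\Psi(r)$ such that, uniformly in all arguments,
$$e^{-C\Psi(|x-\mu|)}\le k_\theta(x)\le Ce^{-c_0\Psi(|x-\mu|)},\qquad \int e^{c_0\Psi(|x-\mu|)}k_\theta(x)dx\le C,\tag{2.3}$$
$$k_\theta(y,x)\le Ck_\theta(y),\qquad \iint\Big\{\frac{k_\theta(y,x)}{k_\theta(y)k_\theta(x)}\Big\}^{2+c_0}k_\theta(y)k_\theta(x)\,dydx\le C,\tag{2.4}$$
$$d_V(k_\theta(\cdot,\cdot),k_{\theta'}(\cdot,\cdot))\le C\|\theta-\theta'\|.\tag{2.5}$$

Under (**E**), $f_P(\cdot)$ is the stationary density. Integrating the lower bound in (2.3) shows that $\Psi(r)\gtrsim\log r$.

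The *symmetric normal* kernel has means $(\mu,\mu)$, common standard deviation $\sigma\in[\sigma_1,\sigma_2]\subset(0,\infty)$, and correlation $|\rho|\le\rho_0<1$. It satisfies (**E**) with $\Psi(r)=1+r^2$, the Gaussian integral in (2.4) being bounded when $(1+c_0)\rho_0<1$. The Student $t$ kernel with Farlie–Gumbel–Morgenstern copula of [5, Section 3.2.3] satisfies (**E**) with $\Psi(r)=1+\log(1+r)$.

### 2.2. Non-symmetric normal mixtures

Every bivariate normal density can be written as
$$k_\theta(y,x)=\phi_\tau(x-m)\,\phi_\sigma(y-a-bx),\qquad\theta=(m,\tau,a,b,\sigma).\tag{2.6}$$

(**N**) Under $G_0$, $b=0$ and $E\log^+(1/\tau)<\infty$. There is an integrable function $p$ with $E[\phi_\sigma(y-a)\mid m,\tau]\le p(y)$ for all $y$.

The last requirement holds whenever $(a,\sigma)$ is independent of $(m,\tau)$. The non-symmetric kernel of [5] has $b=0$ and $\sigma=\tau\in[\sigma_1,\sigma_2]$. It satisfies (**N**) whenever $a$ is independent of $(m,\tau)$, because $\phi_\sigma\le(\sigma_2/\sigma_1)\phi_{\sigma_2}$.

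### 2.3. Unrestricted normal mixtures

For the kernel (2.6) with a random slope, we assume the following.

(**G**) Under $G_0$, $\tau$ is independent of $(a,b,\sigma)$, and $E\{m^2/\tau^2+|\log\tau|\}<\infty$. For some $\beta>0$, $G_0(\tau>t)\asymp t^{-\beta}$ on $t\ge1$. Both $\{|b|>1\}$ and $\{0<|b|<1\}$ have positive probability.

(**G′**) In addition, $G_0(|a|+|b|\tau+\sigma>t)\lesssim t^{-\beta}$.

Every normal–inverse-Wishart law satisfies both conditions. Indeed, with $\nu_0>1$ degrees of freedom, $\tau^2$ is inverse gamma with shape $(\nu_0-1)/2$ and is independent of $(a,b,\sigma)$. The latter variables have all moments of order below $\nu_0$, and $b$ has full support. Given $\tau$, $m$ is normal with variance proportional to $\tau^2$. So we may take $\beta=\nu_0-1$.

The base measure of DeYoreo and Kottas [8] also satisfies (**G**). It satisfies (**G′**) when the inverse gamma shape for $\sigma^2$ is at least that for $\tau^2$.

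## 3. Ergodicity of a draw from the prior

### 3.1. Symmetric normal and copula-based kernels

***Theorem* 3.1.** Assume (**E**).

(i) If $\int\Psi(|\mu|)dG_0<\infty$, then almost surely $T$ is Hilbert–Schmidt on $L_2(\pi)$ and has norm $\lambda<1$ on the mean-zero functions. Moreover, $\Delta_n(x)\le C\lambda^{n-1}/f_P(x)$ for all $x$ and $n\ge1$.

(ii) If $\int\Psi(|\mu|)dG_0=\infty$, then almost surely $\limsup_nn^\epsilon\Delta_n(x)=\infty$ for all $x$ and all $\epsilon>0$.

No regularity of $G_0$ is assumed. The threshold is a second moment for normal kernels and a logarithmic moment for Student kernels. No base measure gives a rate that is polynomial without being geometric. For power tails we can identify the rate.

***Theorem* 3.2.** Take the symmetric normal kernel. Suppose that under $G_0$, $\mu$ has a density $\asymp(1+|\mu|)^{-1-\nu}$, where $0<\nu<2$. Then almost surely, for every $x$,
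$$\Delta_n(x)=\exp\{-(\log n)^{\kappa+o(1)}\},\qquad \kappa=\frac{3\nu}{2\nu+2}.$$

### 3.2. Non-symmetric normal mixtures

Heavy tails do no harm when the place where an atom is selected is independent of the place to which it sends the chain.

***Theorem* 3.3.** Under (**N**), the chain is almost surely positive Harris. There are random $Z<\infty$ and $\lambda<1$ with $\Delta_n(x)\le Z\lambda^n/f_P(x)$ for all $x$ and $n\ge1$.

This follows from a general fact. Let $H_F\ge1$ denote the first return time to a set $F$.

***Proposition* 3.1.** Let $Q$ be a random stochastic matrix on $\mathbb N$ with independent rows. Suppose that $EQ(i,j)\le p_j$, where $p_j>0$ and $\sum p_j<\infty$. For each $z>1$ there is almost surely a finite set $F$ such that the $Q$-chain satisfies $\sum_ip_i\,\mathbb E_iz^{H_F}<\infty$.

In particular, an irreducible aperiodic chain with i.i.d. rows is almost surely geometrically ergodic. This applies to the hidden chain of the infinite hidden Markov model [24], conditionally on its top-level weights.

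### 3.3. Unrestricted normal mixtures

***Theorem* 3.4.** Under (**G**), the chain almost surely has no stationary distribution. If (**G′**) also holds, it is almost surely Harris recurrent, and hence null recurrent.

An arbitrarily small probability of an explosive slope therefore destroys stationarity. The theorem concerns the infinite mixture, and makes no claim about its finite truncations.

## 4. Posterior convergence rates

Draw $P_0$ from $\Pi$, write $f_0=f_{P_0}$, and observe its chain $X_1,\dots,X_n$ from a fixed $X_0=x_0$. Let $\Pi^n$ be the posterior. The results below thus concern a truth that is typical of the prior. Under (**E**), put
$$d(f_P,f_0)=d_V(f_P(\cdot,\cdot),f_0(\cdot,\cdot)),\qquad d_{\rm avg}(f,f_0)=\int d_V(f(\cdot|x),f_0(\cdot|x))f_0(x)dx.$$
By [5, inequality (3.5)], $d_{\rm avg}\le2d$. Estimators may be randomized, so a posterior draw counts as one.

***Theorem* 4.1.** Assume (**E**).

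(i) If $\int\Psi(|\mu|)dG_0<\infty$, then for every $M_n\to\infty$, almost surely,
$$\Pi^n\big(d(f_P,f_0)>M_n\log n/\sqrt n\big)\to0.$$

(ii) If $\int\Psi(|\mu|)dG_0=\infty$, then for every estimator $\hat f_n$ of the stationary density and every $\epsilon>0$,
$$\liminf_n\mathbb P_{x_0}\big(d_V(\hat f_n,f_0(\cdot))\le n^{-\epsilon}\big)=0\quad\text{for }\Pi\text{-almost every }P_0.$$

***Theorem* 4.2.** In the setting of Theorem 3.2, let $P$ be drawn from $\Pi^n$. Then both $d(f_P,f_0)$ and $d_{\rm avg}(f_P,f_0)$ equal $\exp\{-(\log n)^{\kappa+o(1)}\}$, where $o(1)$ tends to zero in probability. No estimator of the transition density achieves a larger exponent in $d_{\rm avg}$.

The slow rate is caused by dependence. For i.i.d. pairs from $f_0(\cdot,\cdot)$, the proof of Theorem 4.1(i) needs only $\int\log^+|\mu|\,dG_0<\infty$. A Cauchy base measure thus gives the rate $\log n/\sqrt n$ for independent pairs, but $\exp\{-(\log n)^{3/4+o(1)}\}$ for the chain.

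## 5. Proofs

### 5.1. Proofs for Section 3

Under (**E**), the first bound in (2.4) gives
$$f_P(y|x)\le Cf_P(y)/f_P(x).\tag{5.1}$$
So the $\mathbb P_x$-law of $(X_i)_{i\ge1}$ is at most $C/f_P(x)$ times the stationary law. In particular,
$$\Delta_n(x)\le C\psi_{n-1}/f_P(x),\qquad \psi_n=\sup_{|u|\le1}\|T^nu-\pi u\|_{L_2(\pi)}.\tag{5.2}$$

***Lemma* 5.1.** Assume (**E**). Let $P=P_I+P_M+P_O$, where $P_I\ne0$ is carried by $\{|\mu|\le r\}$ and $P_O$ by $\{|\mu|\ge r+D\}$. Put
$$\eta=P_M(\Theta)+e^{-c_0\Psi(D/2)}.$$
For $|x|\le r$, the chains of $P$ and $P_I/P_I(\Theta)$ started at $x$ can be coupled to agree up to time $n$, except with probability $Cn\eta/f_P(x)$. If $D$ exceeds a fixed constant, then also
$$\Delta_n(x)\ge P_O(\Theta)/2-Cn\eta/f_P(x).$$

*Proof.* Let $A=\{y:|y|>r+D/2\}$. Call step $i$ bad if $X_i\notin A$ and either the label chosen at $X_i$ does not come from $P_I$, or $X_{i+1}\in A$. Under stationarity, this has probability at most
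$$P_M(\Theta)+\int\!\!\int_{A^c}k_\theta(y)\,dy\,dP_O+\int\!\!\int_Ak_\theta(y)\,dy\,dP_I\le C\eta,$$
by (2.3) and Markov's inequality. Under $\mathbb P_x$, the probability is at most $C\eta/f_P(x)$. This follows from (5.1) for $i\ge1$, and from the pointwise bounds in (2.3) and (2.4) for $i=0$.

Until the first bad step, the chain stays outside $A$ and uses only labels from $P_I$. Conditionally on such a label, a step has the law of a step of the $P_I$-chain. This gives the coupling, and also $\mathbb P_x(X_n\in A)\le Cn\eta/f_P(x)$. Finally, $\pi(A)\ge P_O(\Theta)/2$ for large $D$. □

#### 5.1.1. Proof of Theorem 3.1

(i) Write $k_j=k_{\theta_j}$ and $f=f_P$. For $0<s<1$,
$$f(y)\ge w_jk_j(y),\qquad f(x)\ge\{w_jk_j(x)\}^{1-s}\{w_1k_1(x)\}^s.$$
Therefore
$$\iint\frac{w_j^2k_j(y,x)^2}{f(y)f(x)}\le\Big(\frac{w_j}{w_1}\Big)^s\iint\Big\{\frac{k_j(y,x)}{k_j(y)k_j(x)}\Big\}^2\Big\{\frac{k_j(x)}{k_1(x)}\Big\}^sk_j(y)k_j(x).$$
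By (2.3) and the doubling property of $\Psi$,
$$k_j(x)/k_1(x)\le\exp\{C\Psi(|x-\mu_j|)+C\Psi(|\mu_j-\mu_1|)\}.$$
Fix $s$ small. Hölder's inequality, (2.3) and (2.4) bound the left-hand integral by
$$C(w_j/w_1)^se^{Cs\Psi(|\mu_j-\mu_1|)}=e^{-sj/\alpha+o(j)},$$
where we used (2.1). Minkowski's inequality now gives $\iint f(y,x)^2/\{f(y)f(x)\}<\infty$. Thus $T$ is Hilbert–Schmidt.

Being compact, $T$ attains its norm $\lambda$ on the mean-zero subspace. If $\|Tu\|=\|u\|$, then $\mathrm{Var}(u(X_1)|X_0)=0$. Since the transition density is positive, $u$ is then constant. Hence $\lambda<1$, and (5.2) completes the proof of (i).

(ii) Let $\varphi$ be the nonincreasing quantile function of $|\mu|$. Adjoin to $\theta$ a uniform mark $U$ with $|\mu|=\varphi(U)$, and construct $\Gamma$ on the enlarged space. Define
$$S_k=\{2^{-k-1}<U\le2^{-k}\},\qquad \gamma_k=\Gamma(S_k),\qquad k\ge0.$$
Let $r_0=0$, and for $k\ge1$ let $r_k=\varphi(2^{-k})$ and $D_k=r_k-r_{k-1}$. The hypothesis gives $r_k\to\infty$ and $\sum2^{-k}\Psi(r_k)=\infty$.

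Since $r_k\le2\max_{i\le k}(k-i+1)^2D_i$, doubling gives
$$\Psi(r_k)\le C\sum_{i\le k}(k-i+1)^C\Psi(D_i).$$
Hence $\sum2^{-k}\Psi(D_k)=\infty$. With $t_k=\min\{c_0\Psi(D_k/2),2^k\}$, we also have $\sum2^{-k}t_k=\infty$. The terms with $t_k<k$ have finite sum. So there is a set $\mathcal K$ of integers $k\ge2$, all of one parity, such that
$$t_k\ge k\ \text{ on }\mathcal K,\qquad\sum_{k\in\mathcal K}2^{-k}t_k=\infty.$$

Fix $0<\delta<1/2$. The events
$$E_k=\{\gamma_{k-1}\le e^{-t_k},\ e^{-\delta t_k}\le\gamma_k\le1\},\qquad k\in\mathcal K,\tag{5.3}$$
are independent. By (2.2), $\Pr(E_k)\gtrsim2^{-k}t_k$ for large $k$. Hence infinitely many occur almost surely.

On $E_k$, apply Lemma 5.1 with $P_I,P_M,P_O$ the restrictions of $P$ to $\bigcup_{i\le k-2}S_i$, $S_{k-1}$ and $\bigcup_{i\ge k}S_i$. Here $r=r_{k-1}$, $D=D_k\to\infty$ along $\mathcal K$, and $\eta=O(e^{-t_k})$. For $n_k=\lceil e^{t_k/2}\rceil$ we obtain
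$$\Delta_{n_k}(x)\ge\frac{e^{-\delta t_k}}{2\Gamma(\Theta)}-O(e^{-t_k/2}).$$
This proves the claim for every $\epsilon>2\delta$. Let $\delta\downarrow0$ along a sequence. □

#### 5.1.2. Proof of Theorem 3.2

Let $R$ run through the powers of two, and put $\ell=R^{(1+\nu)/3}$. Then $\ell=o(R)$, $\ell R^{-1-\nu}=\ell^{-2}$ and $\ell^{2\kappa}=R^\nu$.

***Lemma* 5.2.** For small $\epsilon>0$, almost surely the following hold for all large $R$.

(a) $e^{-R^{\nu+\epsilon}}\le P(|\mu|>2R)\le P(|\mu|>R/2)\le e^{-R^{\nu-\epsilon}}$.

(b) $P(\mu\in J)\ge e^{-\ell^2R^\epsilon}$ for every interval $J\subset[-2R,2R]$ of length $2\ell$.

(c) One of the shells $\{R+i\ell<|\mu|<R+(i+1)\ell\}$, $0\le i<\lfloor R/\ell\rfloor$, has $\Gamma$-mass at most $e^{-2\ell^2}$.

*Proof.* It suffices to prove (a) and (b) for $\Gamma$, with $\epsilon/2$ in place of $\epsilon$. The masses in (a) have shape $\asymp R^{-\nu}$, so by (2.2) the failure probability is $\lesssim R^{-\epsilon/2}$. Each interval in (b) contains one of $O(R)$ grid intervals of length $\ell$, whose masses have shape $\gtrsim\ell^{-2}$. The failure probability is therefore $\lesssim R\exp(-cR^{\epsilon/2})$. The shells in (c) have independent masses with shape $\asymp\ell^{-2}$, so (c) fails with probability at most $e^{-cR/\ell}$. All three bounds are summable. □

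For the lower bound, let $R$ be the smallest power of two with $\ell^2\ge B\log n$, where $B$ is a large constant. Apply Lemma 5.1 across the first shell satisfying (c). Then $\eta=O(n^{-2})$, and
$$\Delta_n(x)\ge\tfrac12e^{-R^{\nu+\epsilon}}-O(1/n),\qquad R^\nu\asymp(\log n)^\kappa.\tag{5.4}$$
Since $\kappa<1$, this is the required lower bound.

For the upper bound, (b) gives $f_P(y,x)\ge\zeta:=e^{-2\ell^2R^\epsilon}$ whenever $|x|\le R+1$ and $|y-x|\le3$. Also $f_P(\cdot)\le C$. With norms taken in $L_2(\pi)$,
$$\|u\|^2-\|Tu\|^2=\frac12\iiint\{u(y)-u(z)\}^2\frac{f_P(y,x)f_P(z,x)}{f_P(x)}\,dxdydz\ge c\zeta^2\mathcal D,$$
where $\mathcal D$ is the Lebesgue integral of $\{u(y)-u(z)\}^2$ over $y,z\in[-R,R]$ with $|y-z|\le2$.

Join any $y,z\in[-R,R]$ through uniform points of the intervening unit intervals. By Cauchy–Schwarz, the integral of $\{u(y)-u(z)\}^2$ over $[-R,R]^2$ is at most $CR^3\mathcal D$. Thus, if $\pi u=0$ and $|u|\le2$,
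$$\|u\|^2\le CR^3\zeta^{-2}(\|u\|^2-\|Tu\|^2)+16\pi(|x|>R).$$
Apply this to $u,Tu,\dots,T^{n-1}u$ and average. The norms are nonincreasing, so (a) and the normal tail bound give
$$\psi_n^2\le CR^3\zeta^{-2}/n+Ce^{-R^{\nu-\epsilon}}.$$
Now take the largest $R$ with $\ell^2R^{2\epsilon}\le\log n$. The first term is $n^{-1+o(1)}$. Letting $\epsilon\downarrow0$ yields
$$\psi_n\le\exp\{-(\log n)^{\kappa-o(1)}\},\tag{5.5}$$
and (5.2) finishes the proof. □

#### 5.1.3. Proofs of Proposition 3.1 and Theorem 3.3

Give a path $(i_0,\dots,i_n)$ the weight $z^n\prod_lQ(i_l,i_{l+1})$. Let $F=\{1,\dots,N\}$, with $N$ so large that $\varepsilon_N=z\sum_{j>N}p_j\le1/2$.

Let $s(v)$ be the total weight of the simple cycles in $F^c$ rooted at $v$, including self-loops, and let $S_N=\sum_{v>N}s(v)$. Let $W_i$ be the total weight of the self-avoiding paths that start at $i$ and afterwards stay in $F^c$. Such cycles and paths use each row at most once. By independence,
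$$ES_N\le\sum_{n\ge1}\varepsilon_N^n\le2\varepsilon_N,\qquad EW_i\le2.$$
Since $S_N$ is nonincreasing, almost surely some $N$ satisfies both $S_N\le1/4$ and $\sum p_iW_i<\infty$. Fix such an $N$.

Let $g_n(v)\ge1$ be the total weight of the closed paths at $v$ in $F^c$ of length at most $n$. Put $\Lambda_n=\prod_{v>N}g_n(v)$. Chronological loop erasure writes any path as a self-avoiding path with a closed path inserted at each vertex. So the paths of length at most $n$ with a given erasure have total weight at most $\Lambda_n$ times the weight of that erasure.

Take a nontrivial closed path at $v$, remove its last step, erase loops, and restore the last step. The result is a simple cycle rooted at $v$. Hence
$$g_n(v)\le1+\Lambda_{n-1}s(v),\qquad\Lambda_n\le\exp(\Lambda_{n-1}S_N).$$
As $\Lambda_0=1$, induction gives $\Lambda_n\le2$ for all $n$. Consequently
$$\mathbb E_iz^{H_F}\le z\sum_{n\ge0}z^n\mathbb P_i(H_F>n)\le2zW_i,$$
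which proves the proposition.

For the theorem, the successive labels form a Markov chain with transition matrix
$$Q(i,j)=\int\phi_{\sigma_i}(y-a_i)q_j(y)dy>0.$$
Given all the $(w_j,m_j,\tau_j)$, its rows are independent. The proposition applies conditionally with $z=2$ and $p_j=\int p(y)q_j(y)dy+w_j/\tau_j$. This sequence is summable by (**N**) and (2.1).

Let $V=1$ on $F$ and $V(i)=\mathbb E_i2^{H_F}$ elsewhere. Then $QV\le V/2$ off the finite set $F$, and $QV<\infty$ on $F$. For an irreducible aperiodic chain, this drift condition gives a stationary law $\pi_Q$ with $d_V(Q^n(i,\cdot),\pi_Q)\le Z'V(i)\lambda^n$ for some $Z'<\infty$ and $\lambda<1$ [17, Theorem 15.0.1].

The first label has law $q_i(x)\le p_i/f_P(x)$, and $\sum p_iV(i)<\infty$. Each $X_n$ is generated from the preceding label by a fixed kernel, which gives the bound on $\Delta_n(x)$. Convergence in total variation from every $x$ implies positive Harris recurrence. □

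#### 5.1.4. Proof of Theorem 3.4

Choose $\delta>0$ so small that the explosive and stable classes
$$\mathsf E=\{1+2\delta\le|b|\le1/\delta;\ |a|,\sigma\le1/\delta\},\qquad\mathsf S=\{2\delta\le|b|\le1-2\delta;\ |a|,\sigma\le1/\delta\}$$
have positive probability. Let $\mathsf R$ be the rest, to be ignored if it is null. Put $\omega=1+\delta$ and $B=2/\delta$.

Call a step $y\to y'$ with label in $\mathsf E\cup\mathsf S$ *regular* if $|y'-by|\le\delta|y|$. Given the label, this fails with probability at most $Ce^{-cy^2}$. A regular step multiplies $|y|$ by a factor in $[\omega,B]$ for class $\mathsf E$, and in $[1/B,1/\omega]$ for class $\mathsf S$.

Renumber the atoms within each class in order of appearance. This gives independent i.i.d. sequences, in each of which $\tau$ keeps its original law. Within a class, define
$$e_j(y)=j+y^2/\tau_j^2,\qquad h(y)=\min_je_j(y),\qquad L(x)=\sum_{i\ge0:\ x\omega^{-i}\ge\log x}h(x\omega^{-i}).$$
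A subscript will indicate the class. Note that $h(y)$ increases with $|y|$.

Within a class, $-j^{-1}\log w_j$ has a positive deterministic limit, and $m_j^2/\tau_j^2+|\log\tau_j|=o(j)$. Also $y^2/2-m^2\le(y-m)^2\le2y^2+2m^2$. So there are deterministic $0<c_1<1<C_1$ and a random $Z\ge1$ such that, in each class and for all $y$, $j$ and $H\ge0$,
$$w_jk_{\theta_j}(y)\ge Z^{-1}e^{-C_1e_j(y)},\qquad\sum_{j:\,e_j(y)\ge H}w_jk_{\theta_j}(y)\le Ze^{-c_1H}.\tag{5.6}$$
In particular, $f_P(\cdot)\le3Z$. From now on write $N=x^\chi$, where $\chi=2\beta/(2+\beta)<2$.

***Lemma* 5.3.** In each class, the following hold.

(a) $EL(x)\le CN$ for large $x$, and $\Pr(h(x)\le uN)\le Cu^{1+\beta/2}$ for $u>0$.

(b) $\liminf_{x\to\infty}\Pr(uN\le h(x)\le h(sx)\le3uN)>0$ for all $u>0$ and $s\ge1$.

(c) $\liminf_{x\to\infty}\Pr(L(x)\le uN)>0$ for all $u>0$.

*Proof.* Put $t=x/\sqrt N$, so that $t^\beta=N$.

(a) If some $j\le vN$ has $\tau_j>t$, then $h(x)\le(v+1)N$. For $v,x\ge1$ this fails with probability at most $e^{-cv}$. Thus $Eh(x)\le Cx^\chi$, and a geometric sum bounds $EL(x)$. The event $h(x)\le uN$ requires some $j\le uN$ with $\tau_j\ge t/\sqrt u$, so a union bound gives the second claim.

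(b) It suffices that no $j\le uN$ has $\tau_j>t/\sqrt u$, and that some $j\in(uN,2uN]$ has $\tau_j>st/\sqrt u$. These events are independent, and their probabilities are bounded away from zero as $x\to\infty$.

(c) We have $L(x)\le kh(x)+L_k$, where $L_k$ collects the terms with $i\ge k$. Since $EL_k\le C\omega^{-k\chi}N$, we can fix $k$ with $\Pr(L_k\le uN/2)\ge1/2$. By (b), $\Pr(kh(x)\le uN/2)$ is bounded away from zero. Both events are increasing in the independent variables $\tau_j$, so they are positively correlated by Harris's inequality [13]. □

Since $\sup_j\tau_j=\infty$, we have $h(x)=o(x^2)$ almost surely. Changing finitely many atoms therefore leaves $h(x)$ and $L(x)$ unchanged for all large $x$. This allows us to use Kolmogorov's zero–one law below.

***Lemma* 5.4.** Almost surely, the following hold for all large $x$, with $n_x=O(\log x)$.

(a) From any point of $[-1,1]$, the chain enters $\{x/B\le|y|\le x\}$ within $n_x$ steps with probability at least $\exp\{-C_1L_{\mathsf E}(x)-O(\log^2x)\}$.

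(b) From any point of $[-x,x]$, it enters $[-1,1]$ within $n_x$ steps with probability at least $\exp\{-C_1L_{\mathsf S}(x)-O(\log^2x)\}$.

*Proof.* Let $z_i=x\omega^{-i}$, and let $I$ be the last index with $z_I\ge\log x$. Suppose that $z_{i+1}<|y|\le z_i$ with $i<I$. By (5.6), a regular step of class $\mathsf C\in\{\mathsf E,\mathsf S\}$ has probability at least $(6Z^2)^{-1}e^{-C_1h_{\mathsf C}(z_i)}$. A run of regular steps of one class visits each such level at most once. An upward run cannot jump over $\{x/B\le|y|\le x\}$.

It remains to move from $[-1,1]$ to $(z_I,z_I+1]$ in (a), or from $[-z_I,z_I]$ to $[-1,1]$ in (b). One step with a fixed atom does this with probability at least $e^{-O(\log^2x)}$. Multiply these bounds and take $n_x=I+1$. □

*No stationary distribution.* By Lemma 5.3(a), fix $K$ with $\Pr(L_{\mathsf E}(Bx)\le KN)\ge3/4$. Let $u$ be a large constant, and then fix $s>B$ with $\Pr(h_{\mathsf E}(sx)\ge u^2N)\ge3/4$. Consider the event
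$$L_{\mathsf E}(Bx)\le KN,\quad h_{\mathsf E}(sx)\ge u^2N,\quad uN\le h_{\mathsf S}(x)\le h_{\mathsf S}(Bsx)\le3uN,\quad h_{\mathsf R}(x)\ge u^2N.$$
By Lemma 5.3(b) and independence of the classes, its probability stays bounded away from zero. By Fatou's lemma and the zero–one law, it almost surely occurs for infinitely many integers $x$. Take such an $x$, and let $W=\{x\le|y|\le Bsx\}$.

A step from $y\in W$ can leave $W$ only in one of the following ways.

- It is irregular. This has probability at most $Ce^{-cx^2}$.
- Its label is in $\mathsf S$ and $|y|\le Bx$. By (5.6), this has probability at most $Z^2e^{(C_1K-c_1u)N}$.
- Its label is in $\mathsf R$, or its label is in $\mathsf E$ and $|y|\ge sx$. This has probability at most $2Z^2e^{(3C_1u-c_1u^2)N}$.

For $u$ and then $x$ large, the total is at most $e^{-c_1uN/2}$.

Suppose that $\pi$ is stationary. Then $\pi([-1,1])>0$, because the transition density is positive. Under stationarity, entering $W$ and leaving $W$ at a given step are equally likely. Lemma 5.4(a), applied at $Bx$, gives
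$$\pi([-1,1])e^{-2C_1KN}\le n_{Bx}\,\mathbb P_\pi(X_0\notin W,X_1\in W)\le n_{Bx}\,e^{-c_1uN/2}.$$
For $u>4C_1K/c_1$, this is impossible as $x\to\infty$.

*Recurrence.* Assume (**G′**). Fix $\epsilon\in(0,1)$ so small that, with probability at least $1/2$,
$$(|a_j|+|b_j|\tau_j+\sigma_j)\sqrt N\le x/2\quad\text{for all }j\le\epsilon N\text{ in classes }\mathsf E\text{ and }\mathsf R.\tag{5.7}$$
This is possible by a union bound, since $(x/\sqrt N)^\beta=N$. Put $u=c_1\epsilon/(8C_1)$. By Lemma 5.3(c) and the same zero–one argument, almost surely (5.7) and $L_{\mathsf S}(x)\le uN$ hold together for infinitely many integers $x$.

For such an $x$ and $|y|\le x$, we have $f_P(y)\ge Z^{-1}e^{-C_1uN}$. A label in $\mathsf E\cup\mathsf R$ with $e_j(y)\ge\epsilon N$ is thus chosen with probability at most $2Z^2e^{(C_1u-c_1\epsilon)N}$.

Any other label in $\mathsf E\cup\mathsf R$ has $j\le\epsilon N$ and $|y|\le\tau_j\sqrt N$. By (5.7), it has $|a_j+b_jy|\le x/2$ and $\sigma_j\le x/(2\sqrt N)$. It therefore sends the chain out of $[-x,x]$ with probability at most $2e^{-N/2}$. A label in $\mathsf S$ does so with probability at most $Ce^{-cx^2}$. For large $x$, the one-step exit probability is consequently at most $e^{-c_1\epsilon N/2}$.

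By Lemma 5.4(b), the expected time to enter $[-1,1]$ or leave $[-x,x]$ is at most $n_xe^{2C_1uN}$. The probability of leaving first is then at most $n_xe^{-c_1\epsilon N/4}$, which tends to zero. So $[-1,1]$ is reached almost surely from every point, and hence is visited infinitely often. On $[-1,1]$ the transition density is bounded below by a fixed positive function of the next state. Every set of positive Lebesgue measure is therefore visited infinitely often. □

### 5.2. Proofs for Section 4

#### 5.2.1. Proof of Theorem 4.1

(i) Let $J=\lceil2\alpha\log n\rceil$. By (2.1) and $\Psi(r)\gtrsim\log r$, almost surely $\sum_{j>J}w_j\le1/n$ and $\max_{j\le J}|\mu_j|\le n$ for large $n$. Round the first $J$ atoms and weights, and use (2.5). This gives a deterministic family $\mathcal N_n$ of at most $e^{C\log^2n}$ bivariate densities, which eventually contains one within $C/n$ of $f_0(\cdot,\cdot)$.

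Let $\mathbb F_n$ be the empirical law of the pairs $(X_{2i},X_{2i-1})$, $1\le i\le n/2$. The minimum distance estimator $\hat f_n\in\mathcal N_n$ satisfies the deterministic inequality [7, Chapter 6]
$$d(\hat f_n,f_0)\le3\min_{g\in\mathcal N_n}d(g,f_0)+4\max_A\Big|\mathbb F_n(A)-\iint_Af_0\Big|,$$
where $A$ ranges over the sets $\{g>g'\}$ with $g,g'\in\mathcal N_n$.

The pairs form a Markov chain whose operator is a conditional expectation followed by $T$. Its norm on mean-zero functions is therefore at most $\lambda<1$. For a stationary chain with this property, an average of $N$ values of a $[0,1]$-valued function deviates from its mean by more than $t$ with probability at most $2\exp\{-2Nt^2(1-\lambda)/(1+\lambda)\}$ [18]. By (5.1), a union bound and the Borel–Cantelli lemma,
$$Y=\sup_{n\ge2}d(\hat f_n,f_0)/\epsilon_n<\infty\quad\text{almost surely},\qquad\epsilon_n=\log n/\sqrt n.$$
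The posterior is the conditional law of $P_0$ given the data. Hence
$$\Pi^n\big(d(\hat f_n,f_P)>M\epsilon_n\big)\le\Pr(Y>M\mid X_1,\dots,X_n)\to\Pr(Y>M\mid X_1,X_2,\dots).$$
The limit tends to zero almost surely as $M\to\infty$. The triangle inequality proves (i).

(ii) We may assume $\epsilon<1$. Use the construction of Section 5.1.1 with $\delta=\epsilon/4$. Let $k(m)$ be the first $k\ge m$ in $\mathcal K$ for which $E_k$ occurs. The time $n_{k(m)}$ is a function of $\Gamma$ and tends to infinity. By Fatou's lemma, it suffices to show that
$$\Pr\big(d_V(\hat f_{n_{k(m)}},f_0(\cdot))\le n_{k(m)}^{-\epsilon}\big)\to0.\tag{5.8}$$

Let $\tilde f_k$ be the estimator computed from $n_k$ steps of the coupled $P_I$-chain of Lemma 5.1. Given $\Gamma$, the coupling at $k(m)$ fails with probability $O(e^{-m/2})$. By dominated convergence, we may replace the estimator in (5.8) by $\tilde f_{k(m)}$.

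The mass $\gamma_k$ is independent of the $\sigma$-field $\mathcal H_k$ generated by $\tilde f_k$, $\Gamma|_{S_k^c}$ and $\Gamma|_{S_k}/\gamma_k$. Write
$$f_0(\cdot)=g_k+\frac{\gamma_k}{\gamma_k+Z_k}(h_k-g_k),\qquad Z_k=\Gamma(S_k^c),$$
where $g_k$ and $h_k$ are the normalized mixture densities arising from $S_k^c$ and $S_k$. Almost surely $Z_k\to\Gamma(\Theta)$. Also $d_V(g_k,h_k)\to2$, because $g_k\to f_0(\cdot)$ in $L_1$ while the mass of $h_k$ escapes to infinity.

For $M>1$, let
$$A_k=\{1/M\le Z_k\le M,\ d_V(g_k,h_k)\ge1\}\in\mathcal H_k.$$
On $A_k$, the values $\gamma_k\in[0,1]$ for which $d_V(\tilde f_k,f_0(\cdot))\le n_k^{-\epsilon}$ form a set of diameter at most $C_Mn_k^{-\epsilon}$.

The event $\{k(m)=k\}$ is the intersection of an $\mathcal H_k$-event with $\{e^{-\delta t_k}\le\gamma_k\le1\}$. Conditionally on the latter event, $\gamma_k$ has density at most $Ce^{\delta t_k}$. The probability in (5.8) is therefore at most
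$$o(1)+\Pr(A_{k(m)}^c)+C_M\sup_{k\in\mathcal K,\,k\ge m}e^{(\delta-\epsilon/2)t_k}.$$
Let $m\to\infty$ and then $M\to\infty$. □

#### 5.2.2. Proof of Theorem 4.2

Since $d_{\rm avg}\le2d$, it suffices to bound $d$ from above and $d_{\rm avg}$ from below. Fix a small $\epsilon>0$.

*Upper bound.* Put $\delta_n=\exp\{-(\log n)^{\kappa-\epsilon}\}$. Partition $[-1/\delta_n,1/\delta_n]^2$ into $O(\delta_n^{-4})$ squares of side at most $\delta_n$. Let $\hat f_n$ be the histogram of the pairs $(X_{i+1},X_i)$, $1\le i<n$.

Under stationarity, each cell frequency has variance at most $C(n^{-1/2}+\psi_{\lfloor\sqrt n\rfloor})$, which is $O(\delta_n^{10})$ by (5.5). The expected stochastic $L_1$ error is thus $O(\delta_n)$, and (5.1) transfers this to the start $x_0$. The approximation error is also $O(\delta_n)$, by Lemma 5.2(a) and $\iint\|\nabla f_0(y,x)\|\,dydx\le C$.

Hence $d(\hat f_n,f_0)/\delta_n$ is bounded in probability. A posterior draw $P$ has the same joint law with the data as $P_0$. So $d(f_P,f_0)/\delta_n$ is also bounded in probability.

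*Lower bound.* Let $\hat f_n(\cdot|\cdot)$ be any estimator. Take $R$ as in (5.4), and let $\mathcal O=\{|\mu|>2R\}$. The shell in Lemma 5.2(c), and the measure inside it, are determined by $\Gamma|_{\mathcal O^c}$. By Lemma 5.1, after a change on an event of vanishing probability, we may assume that $\hat f_n$ is independent of $\Gamma|_{\mathcal O}$.

Stick-breaking gives
$$\Gamma|_{\mathcal O}=\Gamma(\mathcal O)\{V\delta_{\theta^*}+(1-V)P'\},$$
where $\theta^*\sim G_0(\cdot|\mathcal O)$ and $V\sim\mathrm{Beta}(1,\alpha G_0(\mathcal O))$. Thus $V\to1$ in probability. Put $w=VP_0(\mathcal O)$ and $g(x)=f_0(x)-wk_{\theta^*}(x)$. With probability tending to one,
$$w\ge\tfrac12e^{-R^{\nu+\epsilon}},\qquad|\mu^*|>2R+R^{1-\epsilon}.$$
Provided $\nu+3\epsilon<2$, it follows that, in probability,
$$\int\min(g,wk_{\theta^*})\,dx\le(1-V)P_0(\mathcal O)+Ce^{-cR^{2-2\epsilon}}=o(w).$$
We have $f_0\ge wk_{\theta^*}$ and $d_V(f_0(\cdot|x),k_{\theta^*}(\cdot|x))\le2g(x)/f_0(x)$. Therefore
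$$d_{\rm avg}(\hat f_n,f_0)\ge w\{\mathcal J(\theta^*)-o(1)\},\qquad\mathcal J(\theta)=\int d_V(\hat f_n(\cdot|x),k_\theta(\cdot|x))k_\theta(x)dx.\tag{5.9}$$

Suppose that $\mu$ and $\mu'$ lie in one unit interval $I$. The density $k_\theta(\cdot|x)$ is normal, with mean $\mu+\rho(x-\mu)$ and variance bounded away from zero and infinity. The difference of the means for $\theta$ and $\theta'$ is affine in $x$, is bounded on $I$, and equals $(1-\rho')(\mu-\mu')$ at $x=\mu$. Hence
$$\mathcal J(\theta)+\mathcal J(\theta')\gtrsim\int_Id_V(k_\theta(\cdot|x),k_{\theta'}(\cdot|x))dx\gtrsim|\mu-\mu'|.$$
So the locations of the set $\{\mathcal J\le t\}$ meet each unit interval in a set of diameter at most $Ct$. On each unit interval of its support, the density of $\mu^*$ varies by a bounded factor. Since $\theta^*$ is independent of $\hat f_n$, we get $\Pr(\mathcal J(\theta^*)\le t)\le Ct$.

By (5.9), $d_{\rm avg}(\hat f_n,f_0)\ge e^{-R^{\nu+2\epsilon}}$ with probability tending to one. As $R^\nu\asymp(\log n)^\kappa$ and $\epsilon$ is arbitrary, the theorem follows. □
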